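\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\mdseries\scshape\centering}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\scshape An elementary proof of the patchability concentration inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a family of subsets of a finite set whose elements carry i.i.d.\ non-negative weights $X_i$, and let
\[
M(\F):=\min_{F\in\F}\sum_{i\in F}X_i .
\]
Larsson Danielsson proved that $M(\F)$ is concentrated if the weight distribution has a splitting property (as uniform and exponential weights do) and $\F$ is \emph{patchable}, meaning that every nearly complete member of $\F$ is likely to have a cheap completion. That proof rests on Talagrand's inequality.

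We give a short, self-contained proof of the theorem with the same constants, correcting a misprint in its statement. Talagrand's inequality is replaced by one telescoping sum and an induction on the distance between two thresholds.
\end{abstract}

\section{Introduction}
\subsection{Minimum weight problems}
Give the edges of a complete graph independent $U(0,1)$ weights. As the graph grows, the weight of its lightest spanning tree converges in probability to $\zeta(3)$~\cite{frieze}. For the lightest perfect matching of a complete bipartite graph, the limit is $\zeta(2)$~\cite{aldous}.

Both are instances of the following problem. We are given a ground set $S=\{1,\dots,N\}$, a non-empty family $\F\subseteq 2^S$, and a vector $X=(X_1,\dots,X_N)$ of i.i.d.\ non-negative weights. Writing $X_G:=\sum_{i\in G}X_i$, and likewise for other weight vectors, we put
\[
M=M(\F):=\min_{F\in\F}X_F,\qquad \ell:=\max_{F\in\F}|F|.
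\]
We assume $\ell\geq1$, since otherwise $M=0$.

Larsson Danielsson~\cite{LD} found a general sufficient condition for $M$ to be concentrated: roughly, it should be cheap to repair a member of $\F$ that has lost about $\sqrt{\ell}$ elements. The result grew out of work with Federico on $H$-factors~\cite{FLD}, and has been applied to spanning trees~\cite{LD} and triangulated spheres~\cite{GHLD}. The purpose of this note is to prove it from first principles.

\subsection{Concentration inequalities}
\label{section:earlier}
The hard step in~\cite{LD} is a tail bound for the number of elements that are still missing when a fixed budget has been spent as well as possible. It is obtained there from Talagrand's inequality for certifiable functions~\cite{talagrand}, in the form of~\cite[Theorem 7.7.1]{AS}. Behind this lies the convex distance inequality, whose proof combines a convex hull description of the distance, an induction on the dimension, H\"older's inequality and a calculus estimate.

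Another route would be to observe that $\ell$ minus the number of missing elements is \emph{self-bounding}, and to quote the tail bounds of Boucheron, Lugosi and Massart~\cite{BLM}. Their proof uses the tensorisation of entropy and a differential inequality for the moment generating function. Such functions have also been studied using hypercontractivity~\cite{DL} and exchangeable pairs~\cite{paulin}.

We use the self-bounding property, but none of these theorems. Our main observation, lemma~\ref{lemma:shift}, is that it implies in a few lines that
\[
\E\big[W\ind{W>k}\big]\leq \E [W]\cdot\Pr(W\geq k)
\]
for our integer-valued variable $W$ and all integers $k$. In other words, the size-biased version of $W$ is stochastically dominated by $W+1$. We are not aware of an earlier statement of this implication, although the device that proves it is standard. Passing to an independent copy one coordinate at a time is familiar from proofs of the Efron--Stein inequality and from Chatterjee's covariance formula~\cite{chatterjee}.

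The idea that a bounded size-bias shift gives concentration is due to Ghosh and Goldstein~\cite{GG}. Arratia and Baxendale~\cite[Lemma 2.1 and Theorem 1.1]{AB} showed that it can be carried out just by comparing neighbouring tail probabilities. Lemma~\ref{lemma:tails} is their argument run on both tails at once, so that the mean cancels. This gives exactly the constant that is needed.

\section{Results}
\subsection{Patchability and the weight distribution}
The following notions are those of~\cite{LD}. A \emph{patch} for $G\subseteq S$ is a set $P\subseteq S$ for which $G\cup P$ contains a member of $\F$. The smallest size of a patch is
\[
\rho(G):=\min_{F\in\F}|F\setminus G|.
\]

\begin{definition}
The family $\F$ is \emph{$(r,\lambda,\eps)$-patchable} if every fixed $G\subseteq S$ with $\rho(G)\leq r$ satisfies
\[
\Pr(G\text{ has a patch $P$ with }X_P\leq\lambda)\geq1-\eps .
\]
\end{definition}

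The weights are required to have the following splitting property, for some $q>0$. Examples include $X_i$ such that $X_i^q$ is exponential or $U(0,1)$.

\begin{assumption}[$A(q)$]
For each $s\in(0,1)$ there is a coupling of $X_i$ with independent random variables $Y_i$ and $Y_i'$, both distributed as $X_i$, under which
\begin{equation}
\label{eq:Aq}
X_i\leq\min\left(\frac{Y_i}{(1-s)^{1/q}},\frac{Y_i'}{s^{1/q}}\right).
\end{equation}
\end{assumption}

\subsection{The concentration inequality}
\begin{theorem}[{Larsson Danielsson~\cite[Theorem 2.5]{LD}}]
\label{thm:main}
Let the weights satisfy $A(q)$, and put $\theta:=q/(q+1)$. Suppose that $\F$ is $(r,\lambda,\eps)$-patchable, where $\eps\in(0,1)$, $\lambda>0$ and $r\geq\sqrt{8\ell\log(1/\eps)}$.
\begin{enumerate}
\item[(i)] If $\Pr(M\leq L)\geq\eps$, then with probability at least $1-2\eps$,
\[
M\leq\big(L^\theta+\lambda^\theta\big)^{1/\theta}.
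\]
\item[(ii)] If $\eps<1/4$ and $m\geq\lambda$ is a median of $M$, then with probability at least $1-3\eps$,
\[
\frac{|M-m|}{m}\leq C\left(\frac{\lambda}{m}\right)^{\theta},\qquad\text{where } C:=(1+1/q)\,2^{1/q}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In~\cite{LD} the hypothesis of (i) is printed as $\Pr(M>L)\geq\eps$, but the proof there uses $\Pr(M\leq L)\geq\eps$, as we do. The printed version fails for $\F=\{S\}$ with $U(0,1)$ weights, $q=L=1$, $\eps=1/10$, $r=\lambda=\sqrt{8N\log 10}$ and $N$ large. It would give $M=O(\sqrt N)$ with probability at least $4/5$, whereas $M/N\to1/2$ in probability.
\end{remark}

\subsection{Proof strategy for theorem \ref{thm:main}}
We keep the two-round plan of~\cite{FLD,LD}, which uses Walkup's idea~\cite{walkup} of splitting each weight into two independent ones. In the first round we spend $L$ on all but at most $r$ elements of a member of $\F$. In the second round we spend $\lambda$ on a patch.

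Patchability takes care of the second round, so the work is in the first, and this is where our proof differs from~\cite{LD}. We measure the outcome of the first round by an integer $W$, and study the product
\[
\Pr(W\leq a)\,\Pr(W\geq b).
\]
A count of pivotal elements shows that if $b-a\geq2$, this product is at most $(a+1)/b$ times the same product with both thresholds moved one step inwards. Repeating this until the thresholds meet gives the bound $e^{-(b-a)^2/(4\ell)}$.

\section{Proofs}
Fix a budget $L\geq0$. For $x\in[0,\infty)^S$, let
\[
W(x):=\max\big\{\ell-|F\setminus G| \;:\; G\subseteq F\in\F,\ x_G\leq L\big\},
\]
and let $W_i(x)$ be the same maximum restricted to sets $G$ with $i\notin G$. Since $G=\emptyset$ is always allowed, both take values in $\{0,\dots,\ell\}$. Note that $W_i(x)$ does not depend on $x_i$. We abbreviate $W:=W(X)$, $W_i:=W_i(X)$ and $\mu:=\E W$. (In the notation of~\cite{LD}, $W=\ell-Z_L$.)

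\begin{lemma}
\label{lemma:shift}
For every integer $k$,
\begin{equation}
\label{eq:shift}
\E\big[W\ind{W>k}\big]\leq\mu\,\Pr(W\geq k).
\end{equation}
\end{lemma}

\begin{lemma}
\label{lemma:tails}
For all integers $0\leq a\leq b\leq\ell$,
\[
\Pr(W\leq a)\,\Pr(W\geq b)\leq e^{-(b-a)^2/(4\ell)}.
\]
\end{lemma}

We first deduce the theorem, and then prove the two lemmas.

\begin{proof}[Proof of theorem \ref{thm:main}]
(i) We may assume $L>0$, as the case $L=0$ follows by letting $L\downarrow0$. We begin by showing that
\begin{equation}
\label{eq:firstround}
\Pr(W<\ell-r)\leq\eps .
\end{equation}
This is trivial if $r\geq\ell$. Otherwise, apply lemma~\ref{lemma:tails} with $b=\ell$ and with $a$ the largest integer less than $\ell-r$. Since $\Pr(W\geq\ell)=\Pr(M\leq L)\geq\eps$, we get $\eps\,\Pr(W<\ell-r)\leq e^{-r^2/(4\ell)}\leq\eps^2$, proving \eqref{eq:firstround}.

Now let $c:=(L^\theta+\lambda^\theta)^{1/\theta}$ and $s:=(\lambda/c)^\theta\in(0,1)$, so that
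\[
L=c\,(1-s)^{1+1/q}\qquad\text{and}\qquad\lambda=c\,s^{1+1/q}.
\]
Apply the coupling \eqref{eq:Aq} independently for each $i$. This gives independent vectors $Y$ and $Y'$, each distributed as $X$. By \eqref{eq:firstround}, with probability at least $1-\eps$ there is a set $G$ with $\rho(G)\leq r$ and $Y_G\leq L$. Take the first such set in some fixed order. It depends only on $Y$, so conditionally on $Y$ it has a patch $P$ with $Y'_P\leq\lambda$ with probability at least $1-\eps$. Thus $G$ and $P$ both exist with probability at least $1-2\eps$, and then
\[
M\leq X_G+X_P\leq\frac{L}{(1-s)^{1/q}}+\frac{\lambda}{s^{1/q}}=c(1-s)+cs=c.
\]

(ii) Let $L$ be the least number with $\Pr(M\leq L)\geq\eps$, and define $c$ as above. Then $\Pr(M<L)\leq\eps$, and $\Pr(M>c)\leq2\eps$ by (i). Both probabilities are less than $1/2$, so $m\in[L,c]$. With probability at least $1-3\eps$ we also have $M\in[L,c]$, and hence $|M^\theta-m^\theta|\leq c^\theta-L^\theta=\lambda^\theta$. That is,
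\[
\big|(M/m)^\theta-1\big|\leq(\lambda/m)^\theta\leq1.
\]
The result follows because $y\mapsto y^{1/\theta}$ is $C$-Lipschitz on $[0,2]$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lemma:shift}]
Let the pair $G\subseteq F$ attain $W(x)$. Using $G\setminus\{i\}$ in place of $G$ shows that
\begin{equation}
\label{eq:zeroone}
W(x)-W_i(x)\in\{0,1\},
\end{equation}
and that this difference is $0$ unless $i\in G$. Moreover, $|G|=|F|-|F\setminus G|\leq W(x)$. Call $i$ \emph{pivotal} if $W\geq k>W_i$. It follows that there are no pivotal elements unless $W=k$, in which case there are at most $k$.

Let $X'$ be an independent copy of $X$, and put
\[
X^{(i)}:=(X_1,\dots,X_i,X'_{i+1},\dots,X'_N),\qquad D_i:=W(X^{(i)})-W(X^{(i-1)}).
\]
Then $\sum_{i=1}^N D_i=W(X)-W(X')$. The vectors $X^{(i)}$ and $X^{(i-1)}$ agree outside coordinate $i$, so $W_i(X^{(i)})=W_i(X^{(i-1)})$, and \eqref{eq:zeroone} gives $|D_i|\leq1$. Exchanging $X_i$ with $X_i'$ preserves the law of $(X,X')$, reverses the sign of $D_i$, and leaves $W_i=W_i(X)$ unchanged. Hence $\E[D_i\ind{W_i\geq k}]=0$. Since $W(X')$ is independent of $X$ and has mean $\mu$, we obtain
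\begin{align*}
\E\big[(W-\mu)\ind{W\geq k}\big]
&=\sum_{i=1}^N\E\big[D_i\big(\ind{W\geq k}-\ind{W_i\geq k}\big)\big]\\
&\leq\sum_{i=1}^N\Pr(i\text{ is pivotal})\;\leq\; k\,\Pr(W=k).
\end{align*}
This rearranges to \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of lemma \ref{lemma:tails}]
We use induction on $n:=b-a$. For $n=0$ there is nothing to prove. For $n=1$ the two events are complementary, so the product is at most $1/4\leq e^{-1/(4\ell)}$.

Let $n\geq2$. Taking $k=b-1$ in \eqref{eq:shift} gives
\[
b\,\Pr(W\geq b)\leq\mu\,\Pr(W\geq b-1).
\]
Taking $k=a+1$ and subtracting both sides of \eqref{eq:shift} from $\mu$ gives
\[
\mu\,\Pr(W\leq a)\leq\E\big[W\ind{W\leq a+1}\big]\leq(a+1)\,\Pr(W\leq a+1).
\]
Applying these two inequalities in turn,
\[
\Pr(W\leq a)\,\Pr(W\geq b)\leq\frac{a+1}{b}\,\Pr(W\leq a+1)\,\Pr(W\geq b-1).
\]
Here $\frac{a+1}{b}=1-\frac{n-1}{b}\leq e^{-(n-1)/\ell}$, and by induction the remaining product is at most $e^{-(n-2)^2/(4\ell)}$. Since $4(n-1)+(n-2)^2=n^2$, the proof is complete.
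\end{proof}

\begin{thebibliography}{99}

\bibitem{aldous}
D.~Aldous.
The $\zeta(2)$ limit in the random assignment problem.
\emph{Random Structures Algorithms} 18 (2001), 381--418.

\bibitem{AS}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem{AB}
R.~Arratia and P.~Baxendale.
Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior.
\emph{Probab. Theory Related Fields} 162 (2015), 411--429.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
A sharp concentration inequality with applications.
\emph{Random Structures Algorithms} 16 (2000), 277--292.

\bibitem{chatterjee}
S.~Chatterjee.
A new method of normal approximation.
\emph{Ann. Probab.} 36 (2008), 1584--1610.

\bibitem{DL}
L.~Devroye and G.~Lugosi.
Local tail bounds for functions of independent random variables.
\emph{Ann. Probab.} 36 (2008), 143--159.

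\bibitem{FLD}
L.~Federico and J.~Larsson Danielsson.
Minimal $H$-factors and covers.
Preprint, 2023.

\bibitem{frieze}
A.~M. Frieze.
On the value of a random minimum spanning tree problem.
\emph{Discrete Appl. Math.} 10 (1985), 47--56.

\bibitem{GHLD}
A.~Georgakopoulos, J.~Haslegrave and J.~Larsson Danielsson.
Random triangulations of the $d$-sphere with minimum volume.
arXiv:2409.00235, 2024.

\bibitem{GG}
S.~Ghosh and L.~Goldstein.
Concentration of measures via size-biased couplings.
\emph{Probab. Theory Related Fields} 149 (2011), 271--278.

\bibitem{LD}
J.~Larsson Danielsson.
A concentration inequality for random combinatorial optimisation problems.
arXiv:2407.12672, 2024.

\bibitem{paulin}
D.~Paulin.
The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems.
\emph{Electron. J. Probab.} 19 (2014). arXiv:1212.2014.

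\bibitem{talagrand}
M.~Talagrand.
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 81 (1995), 73--205.

\bibitem{walkup}
D.~W. Walkup.
On the expected value of a random assignment problem.
\emph{SIAM J. Comput.} 8 (1979), 440--442.

\end{thebibliography}
\end{document}
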